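\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Wall}{\mathcal{W}_{\mathrm{all}}}
\newcommand{\Wlin}{\mathcal{W}_{\mathrm{lin}}}
\newcommand{\CTE}{C_{\mathrm{TE}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}
\title{Beyond Time Expansion: A Tradeoff Between Rate and Receiver Memory}
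\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For networks whose receivers have different decoding times, the time expansion of Langberg and Effros concatenates ordinary block codes, and receivers carry only decoded parts of the message past a deadline. The resulting inner bound is not tight. We show that improving it substantially can force receivers to store far more than the message. We construct degraded broadcast channels with $L$-bit inputs, $K$ receivers and one common message, and consider all codes whose receivers carry at most $\mu$ times the message length past each deadline. For every $\mu\ge1$, a linear program gives the optimal rate to within $O(\log(KL))$ bits per channel use. On these channels no such code exceeds the time-expansion bound by more than $\log\mu+O(\log(KL))$ bits per channel use, although, for suitable parameters, unrestricted codes exceed it by $\Omega(L)$ bits and by a factor arbitrarily close to $e$. For channels that output random linear equations, with $K$ fixed, memory $\mu=o(L)$ gains only $o(L)$ bits per channel use, while $\mu=4L$ comes within one bit of the unrestricted optimum.
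\end{abstract}

\section{Introduction}
\label{sec:intro}
When a message is broadcast to receivers with different deadlines, a late receiver overhears the transmissions aimed at the early ones. It may be unable to decode them when they arrive and still profit from them later. The {\em time-rate region} of Langberg and Effros \cite{LE} describes the rates achievable under such deadlines in a general memoryless network. Their main result is an inner bound obtained by {\em time expansion}: messages are split, time is cut into phases at the deadlines, and a standard block code is run in each phase. At the end of a phase, a receiver keeps the sub-messages it has decoded and discards everything else. An erasure example in \cite{LE} shows that this loses rate, and improving the bound is left open.

The natural improvements let receivers keep a little more, such as coded combinations, lists of candidates, or quantized observations. In the erasure example this is enough, since the entire first-phase observation of the late receiver has entropy only $1.5$ times the message length.

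In this work, we ask how far any improvement of this kind can go. A code has {\em memory} $\mu\ge1$ if each receiver carries at most $\mu$ times the message length past each deadline. The encoder, the content of the memory, and the processing inside a phase are arbitrary. Let $C_\mu$ be the best rate with memory $\mu$ and vanishing error, and let $\CTE$ be the best rate of the time expansion. Then $\CTE\le C_1\le C_\mu\le C_\infty$.

We study one common message sent without feedback to $K$ receivers, with deadlines $\sigma_1n<\dots<\sigma_Kn$. The channel input is an $L$-bit symbol. In each channel use, receiver $j$ sees $c_j$ random Boolean functions and their values at that symbol. The functions are unrestricted in channel $\Wall$ and linear in channel $\Wlin$. Outputs of the former are exponentially long in $L$, and outputs of the latter have $O(L^2)$ bits. We prove the following.

\begin{itemize}
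\item For $\Wall$ we determine the whole tradeoff up to a logarithmic term. An explicit linear program $\Phi$ satisfies
$$
C_\mu=\Phi(\log\mu)\pm O(\sigma_K\log(KL))
$$
for all parameters and all $\mu\ge1$ (Theorem~\ref{the:tradeoff}).
\item On $\Wall$,
$$
C_\mu\le\CTE+\sigma_K\big(\log\mu+3\log(KL)+6\big).
$$
Beyond a logarithmic allowance, each bit per channel use gained over the time expansion thus doubles the memory needed. On $\Wlin$ the gain is $O(K^2\mu^{1/3}L^{2/3})$ bits per channel use, and memory $4L$ is within one bit of optimal (Theorem~\ref{the:cost}).
\item For every $\varepsilon>0$ there are instances with $C_\mu\le(1/e+\varepsilon)C_\infty$ for all $\mu$ up to $2^{\Omega_\varepsilon(L)}$ on $\Wall$, and up to $\Omega_\varepsilon(L)$ on $\Wlin$ (Theorem~\ref{the:gap}).
\end{itemize}

The main step is an outer bound for arbitrary codes. The difficulty is that the encoder may correlate its symbols so that an observation becomes cheap to store without being decodable. We split the channel uses of any code into those whose inputs have a short description and those whose inputs are {\em spread}. The former define a time-sharing schedule. On the latter, a small memory behaves almost as if the channel had produced pure noise.

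The paper is organized as follows. Section~\ref{sec:model} gives the model, and Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:outer} proves the outer bound, and Section~\ref{sec:tight} matches it on $\Wall$. Section~\ref{sec:cost} draws the consequences for the time expansion. Section~\ref{sec:conclude} concludes.

\section{Model}
\label{sec:model}
Random variables are in bold, $[K]=\{1,\dots,K\}$, and $\log$ is to base 2. For a sequence $x$ and a set $A$ of time slots, $x^A$ is the restriction of $x$ to $A$. All channel parameters are fixed as $n\to\infty$.

\subsection{Codes with limited memory}
A source sends a message $\msg$ to receivers $v_1,\dots,v_K$ over a discrete memoryless broadcast channel without feedback. Fix $0=\sigma_0<\sigma_1<\dots<\sigma_K$. {\em Phase} $\lambda\in[K]$ is the set of slots
$$
T_\lambda=\{\lfloor\sigma_{\lambda-1}n\rfloor+1,\dots,\lfloor\sigma_\lambda n\rfloor\}.
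$$
A code consists of the following.
\begin{itemize}
\item {\bf Encoder:} a map from $\msg$ to the input sequence $\bx$.
\item {\bf Receivers:} for each $j\in[K]$, a constant $\bs_j^0$ and states
$$
\bs_j^\lambda=\varphi_j^\lambda(\bs_j^{\lambda-1},\by_j^{T_\lambda}),\qquad \lambda\in[j],
$$
where $\by_j$ is the output sequence of $v_j$. The last state $\bs_j^j$ is its estimate of $\msg$.
\end{itemize}

\begin{definition}
Rate $R$ is achievable with memory $\mu\ge1$ if there is a sequence of codes in which $\msg$ is uniform on $2^{Rn+o(n)}$ values, each map $\varphi_j^\lambda$ takes at most $2^{\mu Rn+o(n)}$ values, and $\Pr[\exists j:\bs_j^j\ne\msg]\to0$. The supremum of these rates is $C_\mu$. The supremum with no limit on the states is $C_\infty$.
\end{definition}

The interval $[0,C_\infty]$ is the slice of the time-rate region of \cite{LE} at these deadlines. (The vanishing slack in the deadlines allowed there is absorbed by rescaling $n$.) Dividing a rate by $\sigma_K$ expresses it in bits per channel use. Private or shared coins do not change $C_\mu$, since they can be fixed without increasing the average error. Upper bounds on $C_\mu$ apply in particular to receivers whose memory is limited at all times.

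\subsection{The time expansion}
In this setting the bound of \cite[Theorems 4.1 and 4.2]{LE} reads as follows. For each $\underline a=(a_1,\dots,a_K)$ with $a_j\in[j]$, there is a sub-message of rate $R_{\underline a}$. In the standard communication problem $\cN_\lambda$, the source holds all sub-messages, and $v_j$ holds those with $a_j<\lambda$ and requires those with $a_j=\lambda$. Sub-messages that nobody requires in $\cN_\lambda$ are given rate zero there. We write $\CTE$ for the supremum of $\sum_{\underline a}R_{\underline a}$ when, for every $\lambda$, the rates divided by $\sigma_\lambda-\sigma_{\lambda-1}$ lie in the capacity region of $\cN_\lambda$.

When codes for $\cN_1,\dots,\cN_K$ are concatenated, a receiver's state consists of its estimates of some sub-messages. Hence
\begin{equation}
\label{eq:chain}
\CTE\le C_1\le C_\mu\le C_\infty.
\end{equation}

\subsection{The channels}
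Fix integers $L\ge c_1\ge\dots\ge c_K\ge2$, and let the input alphabet be $\cX=\Ftwo^L$. Let $\cF$ be the vector space of all functions $\cX\to\Ftwo$ (channel $\Wall$) or of all linear functions (channel $\Wlin$). In each slot the channel draws fresh independent uniform {\em tests} $f_1,\dots,f_{c_1}\in\cF$. On input $x$, receiver $v_j$ observes
$$
y_j=\big((f_r,f_r(x)):r\in[c_j]\big)\in(\cF\times\Ftwo)^{c_j}.
$$
Thus $y_i$ is a prefix of $y_j$ for $i\ge j$. The tests are channel noise: the encoder does not see them, and a receiver can recall them only through its state. Since they are independent of the input, $v_j$ gains at most $c_j$ bits of information per slot, and
\begin{equation}
\label{eq:cut}
C_\infty\le\min_j\sigma_jc_j\le\sigma_KL.
\end{equation}

A symbol is {\em consistent} with an output if it gives the reported value on every test. A symbol other than the input is consistent with $y_j$ with probability $2^{-c_j}$. A {\em null output} is a uniform element of $(\cF\times\Ftwo)^{c_j}$, drawn independently of everything else.

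\subsection{Schedules}
A {\em schedule} is a nonnegative array $\tau=(\tau_{\lambda i}:1\le\lambda\le i\le K)$ with $\sum_i\tau_{\lambda i}\le\sigma_\lambda-\sigma_{\lambda-1}$ for each $\lambda$. One may think of $\tau_{\lambda i}$ as the time in phase $\lambda$ during which $v_i$ is the weakest receiver served. For $\beta\ge0$, let
$$
\Phi(\beta)=\max_\tau\min_{j\in[K]}\sum_{\lambda\le j\le i}\tau_{\lambda i}\min\{c_j,c_i+\beta\},
$$
where the sum is over $\lambda$ and $i$. This is the value of a linear program. The entries of a schedule sum to at most $\sigma_K$, so for $\beta'\ge\beta$,
\begin{equation}
\label{eq:lip}
0\le\Phi(\beta')-\Phi(\beta)\le\sigma_K(\beta'-\beta).
\end{equation}

\section{Related work}
\label{sec:prior}

\subsection{Deadlines and finite buffers}
Shulman and Feder \cite{SF,Shulman} determined $C_\infty$ for every broadcast channel. In their codes, each receiver accumulates mutual information until its deadline. The counterexample of \cite{LE} separates $C_\infty$ from $\CTE$, but does not bound codes outside the time expansion.

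Finite buffers are studied for hybrid ARQ by Lee et al.\ \cite{HARQ}, who evaluate particular compression strategies. A buffer also resembles the rate-limited link in Cover's relay problem \cite{Cover}. Wu, Barnes and \"Ozg\"ur \cite{WBO} and Liu \cite{Liu} prove converses for arbitrary codes that identify when such a link stops being a bottleneck. Other converses assume that the compressing node does not know the codebook \cite{SSSK}. Here the codebook is arbitrary and known to all, there are many deadlines, and we seek the size of the loss at every memory size. We know of no earlier bound of this kind for the time-rate region.

\subsection{Memory and communication lower bounds}
Raz \cite{Raz} showed that learning a uniform $L$-bit string from random linear equations takes $\Omega(L^2)$ bits of memory or exponentially many samples. Garg, Raz and Tal \cite{GRT} extended this to many families of tests by controlling a high moment. These results suggest our channels, but their setting has no encoder who chooses the inputs in order to help the receiver.

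Claim~\ref{claim:partition} is the density-restoring partition of G\"o\"os, Pitassi and Watson \cite[Section 3.3]{GPW}, which builds on \cite{GLMWZ}. We restate it in terms of entropy. Claim~\ref{claim:spread} plays the role of their uniform marginals lemma. That lemma uses an alphabet that grows with the number of coordinates, whereas ours is fixed as $n\to\infty$. Revealing extra information to restore spread is also used in a recent memory bound for Gaussian observations \cite{OAI}.

Finally, the constant $e$ in Section~\ref{sec:cost} is the optimal ratio of randomized online bidding \cite{CKNY}. The two short calculations that produce it adapt the known arguments for that problem.

\section{An outer bound for limited memory}
\label{sec:outer}
This section treats both channels. A random $\bx\in\cX^B$ is {\em $\kappa$-spread} if
$$
\Pr[\bx^{B'}=x]\le\kappa^{-|B'|}
$$
for all $B'\subseteq B$ and $x\in\cX^{B'}$. We first show that a small state learns little about a spread input. We then show how to make any input spread by revealing part of it, and apply this to every receiver in every phase.

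\vspace{2mm}
\noindent
{\bf $\bullet$ Spread inputs:}
For $x\in\cX$, define the linear form $\psi_x(f,\zeta)=f(x)+\zeta$ on $\cF\times\Ftwo$. For an integer $k\ge2$, let
$$
D(k)=\begin{cases}k-1&\text{for }\Wall,\\ 2^{k-1}&\text{for }\Wlin.\end{cases}
$$
The span of fewer than $k$ of these forms contains $\psi_x$ for at most $D(k)$ symbols $x$. Indeed, the forms of distinct symbols are linearly independent for $\Wall$ and distinct for $\Wlin$.

\begin{claim}
\label{claim:spread}
Let $k\ge2$ be an integer, let $\theta\in(0,1]$, and let $\bx\in\cX^B$ be $\kappa$-spread with
$$
\kappa\ge2^{(1+\theta)c}D(k)/\theta.
$$
Let $\by$ be the output on $B$ of a receiver that sees $c$ tests per slot. Let $\bs$ be obtained from $\by$ by a possibly randomized map with at most $2^b$ values. Write $P(\cdot|x)$ for the law of $\bs$ given $\bx=x$, and $P_0$ for its law when the map is fed null outputs. Then
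$$
\E\log\frac{P(\bs|\bx)}{P_0(\bs)}\le2|B|+\frac{2b}{\theta k}.
$$
\end{claim}

\begin{proof}
Let $p=1+\theta$ and $p'=p/\theta$, so that $1/p+1/p'=1$. Norms are taken with respect to the law of $\bx$, and $\E_0$ is expectation over null outputs $y$. The density of the output given $x$, relative to the null law, is
$$
\ell_x(y)=2^{c|B|}\,1[x\text{ is consistent with }y\text{ in all slots}].
$$

Let $\bx_1,\dots,\bx_k$ be independent copies of $\bx$. Call slot $t$ {\em dependent for} $i$ if $\psi_{\bx_i^t}$ lies in the span of $\psi_{\bx_1^t},\dots,\psi_{\bx_{i-1}^t}$. Let $\bd_i$ be the number of these slots, and let $\bd=\sum_i\bd_i$. If the $k$ forms in a slot have rank $r$, then all $k$ symbols are consistent with a null output with probability $2^{-cr}$. Therefore
\begin{equation}
\label{eq:rank}
\E_0\prod_{i=1}^k\ell_{\bx_i}=2^{c\bd}.
\end{equation}
Given $\bx_1,\dots,\bx_{i-1}$, all slots of a set $B'$ are dependent for $i$ with probability at most $(D(k)/\kappa)^{|B'|}$. Also $2^{pc\bd_i}\le\prod_t(1+2^{pc}1[t\text{ dependent for }i])$. Expanding this product gives
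\begin{align*}
\E[2^{pc\bd_i}\mid\bx_1,\dots,\bx_{i-1}]
&\le\sum_{B'\subseteq B}\Big(\frac{2^{pc}D(k)}{\kappa}\Big)^{|B'|}\\
&\le(1+\theta)^{|B|}.
\end{align*}
Consequently $\E\,2^{pc\bd}\le(1+\theta)^{k|B|}$.

Take any $h\ge0$ on $\cX^B$ with $\|h\|_{p'}=1$, and let $Z(y)=\E[h(\bx)\ell_{\bx}(y)]$. By \eqref{eq:rank} and H\"older's inequality,
$$
\E_0Z^k=\E\Big[2^{c\bd}\prod_ih(\bx_i)\Big]\le(1+\theta)^{k|B|/p}.
$$
States with $P_0(s)=0$ never occur and can be ignored. For any other $s$, let $\pi_s(y)$ be the probability that $y$ is mapped to $s$, and let $\rho_s(x)=P(s|x)/P_0(s)$. The function $\pi_s/P_0(s)$ is a probability density under the null law, and $\pi_s\le1$. By Jensen's inequality,
$$
\E[h(\bx)\rho_s(\bx)]=\frac{\E_0[\pi_sZ]}{P_0(s)}\le\Big(\frac{\E_0Z^k}{P_0(s)}\Big)^{1/k}.
$$
Maximizing over $h$ yields
$$
\|\rho_s\|_p^p\le(1+\theta)^{|B|}P_0(s)^{-p/k}.
$$
Since $p\le2\le k$, concavity gives $\sum_sP_0(s)^{1-p/k}\le2^{bp/k}$. One more use of Jensen's inequality gives
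\begin{align*}
\theta\,\E\log\rho_{\bs}(\bx)&\le\log\E\,\rho_{\bs}(\bx)^\theta\\
&=\log\sum_sP_0(s)\|\rho_s\|_p^p\\
&\le|B|\log(1+\theta)+2b/k.
\end{align*}
The claim follows from $\log(1+\theta)\le2\theta$.
\end{proof}

\vspace{2mm}
\noindent
{\bf $\bullet$ Restoring spread:}
We use the partition of \cite{GPW} in the following form.

\begin{claim}
\label{claim:partition}
For every random $\bx\in\cX^B$ and $\kappa\ge1$, there is a function $\bu$ of $\bx$ that specifies a set $\bA\subseteq B$ and the values $\bx^{\bA}$, such that $\bx^{B\setminus\bA}$ is $\kappa$-spread given each value of $\bu$, and
$$
H(\bu)\le\E|\bA|\log\kappa+2.
$$
\end{claim}

\begin{proof}
Let $S_1$ be the support of $\bx$. While $S_r$ is nonempty, choose an inclusion-maximal $A_r\subseteq B$ for which some $x_r\in\cX^{A_r}$ satisfies
$$
\Pr[\bx^{A_r}=x_r\mid\bx\in S_r]\ge\kappa^{-|A_r|}.
$$
The empty set always qualifies. Part $r$ is $\{x\in S_r:x^{A_r}=x_r\}$, and $S_{r+1}$ is the rest of $S_r$. On part $r$, set $\bu=(r,A_r,x_r)$. A set violating spread on part $r$ could be added to $A_r$, contrary to maximality.

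Let $q_r=\Pr[\bx\in S_r]$. Part $r$ has probability $q_r-q_{r+1}\ge q_r\kappa^{-|A_r|}$. Hence
\begin{align*}
H(\bu)-\E|\bA|\log\kappa&\le\sum_r(q_r-q_{r+1})\log\frac1{q_r}\\
&\le\int_0^1\log\frac1q\,dq<2.\qedhere
\end{align*}
\end{proof}

\vspace{2mm}
\noindent
{\bf $\bullet$ From a code to a schedule:}
We now extract from an arbitrary code one schedule that accounts for the information of all receivers at once.

\begin{theorem}
\label{the:outer}
Consider $\Wall$ or $\Wlin$. Let $\mu\ge1$, let $k\ge2$ be an integer, let $\theta\in(0,1]$, and set $\beta=\theta L+\log(D(k)/\theta)$. Then
$$
C_\mu\le\Phi(\beta)+2\sigma_K+\frac{2K^2\sigma_KL\mu}{\theta k}.
$$
\end{theorem}

\begin{proof}
Consider a sequence of codes achieving $R$ with memory $\mu$. Let $\kappa_i=2^{c_i+\beta}$. Since $c_i\le L$, this value satisfies the hypothesis of Claim~\ref{claim:spread} with $c=c_i$.

{\em Step 1: the schedule.}
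We define labels $\bu_i^\lambda$ and sets $\bA_i^\lambda\subseteq T_\lambda$ for $\lambda=1,\dots,K$ in turn, and within a phase for $i=K,K-1,\dots,\lambda$. Let
$$
\bg_i^{\lambda-1}=\big((\bu_{i'}^{\lambda'},\bs_{i'}^{\lambda'}):\lambda'\in[\lambda-1],\ i'\ge i\big)
$$
be the earlier labels and states of $v_i$ and of all weaker receivers. Write $\bu_{>i}^\lambda=(\bu_{i+1}^\lambda,\dots,\bu_K^\lambda)$, and similarly $\bu_{\ge i}^\lambda$.

Given a value of $(\bg_i^{\lambda-1},\bu_{>i}^\lambda)$, apply Claim~\ref{claim:partition} with $\kappa_i$ to the conditional law of $\bx$ on $T_\lambda\setminus\bigcup_{i'>i}\bA_{i'}^\lambda$. Call the resulting label $\bu_i^\lambda$ and its set $\bA_i^\lambda$. Put $\tau_{\lambda i}=\E|\bA_i^\lambda|/n$. The construction has four properties.
\begin{itemize}
\item[(a)] The sets in phase $\lambda$ are disjoint, so $\sum_i\tau_{\lambda i}\le|T_\lambda|/n$.
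\item[(b)] $H(\bu_i^\lambda\mid\bg_i^{\lambda-1},\bu_{>i}^\lambda)\le n\tau_{\lambda i}(c_i+\beta)+2$.
\item[(c)] Given $(\bg_i^{\lambda-1},\bu_{\ge i}^\lambda)$, the input is fixed on $\bigcup_{i'\ge i}\bA_{i'}^\lambda$ and is $\kappa_i$-spread on the rest of $T_\lambda$.
\item[(d)] The tests of phase $\lambda$ are independent of the tuple formed by $\msg$, all states of earlier phases, and all labels of phases $1,\dots,\lambda$.
\end{itemize}
Property (d) holds because, by induction, these labels are functions of $\msg$ and the earlier states.

{\em Step 2: the information of one receiver.}
Fix $j\in[K]$. Let $j^*$ be the least $i$ with $c_i+\beta\le c_j$, or $K+1$ if there is none. As $\beta>0$, we have $j^*>j$. For $\lambda\le j$ define
\begin{align*}
\bw^\lambda&=(\bs_i^\lambda:i\ge j),\\
\bz^\lambda&=\big((\bu_{\ge j^*}^{\lambda'},\bw^{\lambda'}):\lambda'\in[\lambda]\big).
\end{align*}
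The tuple $\bz^j$ contains the estimate $\bs_j^j$. By Fano's inequality and the chain rule,
\begin{align}
Rn-o(n)\le\sum_{\lambda\le j}\big[&H(\bu_{\ge j^*}^\lambda\mid\bz^{\lambda-1})\nonumber\\
&+I(\msg;\bw^\lambda\mid\bz^{\lambda-1},\bu_{\ge j^*}^\lambda)\big].\label{eq:fano}
\end{align}
For $i\ge j^*$, the tuple $\bz^{\lambda-1}$ contains $\bg_i^{\lambda-1}$. So (b) gives
\begin{equation}
\label{eq:labels}
H(\bu_{\ge j^*}^\lambda\mid\bz^{\lambda-1})\le n\sum_{i\ge j^*}\tau_{\lambda i}(c_i+\beta)+2K.
\end{equation}

{\em Step 3: replacing outputs by noise.}
Fix $\lambda\le j$ and write $T=T_\lambda$. The outputs of weaker receivers are prefixes of those of $v_j$. Hence $\bw^\lambda$ is a fixed function of $(\bw^{\lambda-1},\by_j^T)$, with at most $2^b$ values, where $b=K\mu Rn+o(n)$.

For $A\subseteq T$, let $P_A(\cdot\mid w,x^A)$ be the law of this function when the previous state is $w$, the slots of $A$ carry channel outputs for the inputs $x^A$, and the other slots carry null outputs. Abbreviate $P_A=P_A(\bw^\lambda\mid\bw^{\lambda-1},\bx^A)$. Let
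$$
\bA=\bigcup_{i\ge j}\bA_i^\lambda,\qquad \bA^*=\bigcup_{i\ge j^*}\bA_i^\lambda.
$$
By (d), the law of $\bw^\lambda$ given $(\msg,\bz^{\lambda-1},\bu_{\ge j^*}^\lambda)$ is $P_T(\cdot\mid\bw^{\lambda-1},\bx^T)$. The law $P_{\bA^*}(\cdot\mid\bw^{\lambda-1},\bx^{\bA^*})$ is determined by $(\bz^{\lambda-1},\bu_{\ge j^*}^\lambda)$ alone. Mutual information is at most the average divergence from any such reference law, so
\begin{multline}
\label{eq:split}
I(\msg;\bw^\lambda\mid\bz^{\lambda-1},\bu_{\ge j^*}^\lambda)\\
\le\E\log\frac{P_T}{P_{\bA}}+\E\log\frac{P_{\bA}}{P_{\bA^*}}.
\end{multline}

For the first term, condition on $(\bg_j^{\lambda-1},\bu_{\ge j}^\lambda)$. This fixes $\bw^{\lambda-1}$, $\bA$ and $\bx^{\bA}$. By (c), the input on $T\setminus\bA$ is $\kappa_j$-spread. By (d), $\bw^\lambda$ is a randomized function of the channel output on $T\setminus\bA$, whose independent randomness is the tests on $\bA$. Its law under null outputs is given by $P_{\bA}$. Claim~\ref{claim:spread} applies, and averaging over the conditioning gives
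\begin{equation}
\label{eq:first}
\E\log\frac{P_T}{P_{\bA}}\le2|T|+\frac{2b}{\theta k}.
\end{equation}

For the second term, the output in one slot has density at most $2^{c_j}$ relative to the null law. Thus $P_{\bA}\le2^{c_j|\bA\setminus\bA^*|}P_{\bA^*}$ pointwise, and
\begin{equation}
\label{eq:second}
\E\log\frac{P_{\bA}}{P_{\bA^*}}\le n\sum_{j\le i<j^*}\tau_{\lambda i}c_j.
\end{equation}

{\em Step 4: summing over phases.}
By the choice of $j^*$, the coefficient of $n\tau_{\lambda i}$ in \eqref{eq:labels} and \eqref{eq:second} is $\min\{c_j,c_i+\beta\}$. Combining \eqref{eq:fano}--\eqref{eq:second}, we get for every $j$
\begin{multline*}
R\le\sum_{\lambda\le j\le i}\tau_{\lambda i}\min\{c_j,c_i+\beta\}\\
+2\sigma_K+\frac{2K^2\mu R}{\theta k}+o(1).
\end{multline*}
The array $\tau$ does not depend on $j$. By (a), it converges to a schedule along a subsequence of blocklengths. Take this limit, minimize over $j$, and bound $R$ on the right by \eqref{eq:cut}.
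\end{proof}

\section{The outer bound is nearly tight for $\Wall$}
\label{sec:tight}
We start with a standard random coding estimate, valid for both channels.

\begin{claim}
\label{claim:random}
Draw $2^{Rn+o(n)}$ codewords with independent symbols, uniform in slot $t$ on a set $\cX_t\subseteq\cX$ of size $2^{\nu_t}$. Suppose that a set $J$ of slots satisfies, for a fixed $\delta>0$,
$$
\sum_{t\in J}(\min\{c_j,\nu_t\}-1)\ge(R+\delta)n.
$$
Then $v_j$ can decode with vanishing average error from the lists, for $t\in J$, of the symbols in $\cX_t$ consistent with its output.
\end{claim}

\begin{proof}
The transmitted codeword lies in all lists. Any other codeword lies in list $t$ with probability at most $2^{-\nu_t}+2^{-c_j}\le2^{1-\min\{c_j,\nu_t\}}$, independently over $t$. Apply the union bound.
\end{proof}

Taking $\cX_t=\cX$ shows that a common message can be sent to $v_1,\dots,v_i$ at any rate below $c_i-1$ bits per slot, and that
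\begin{equation}
\label{eq:inf}
C_\infty\ge\min_j\sigma_j(c_j-1).
\end{equation}
Next we turn a schedule into a time expansion.

\begin{claim}
\label{claim:flow}
Consider any broadcast channel whose common-message capacity to $v_1,\dots,v_i$ is at least $r_i\ge0$, for each $i\in[K]$. For every schedule $\tau$,
$$
\CTE\ge\min_j\sum_{\lambda\le j\le i}\tau_{\lambda i}r_i.
$$
In particular, on $\Wall$ and $\Wlin$,
\begin{equation}
\label{eq:te}
\CTE\ge\Phi(0)-\sigma_K.
\end{equation}
\end{claim}

\begin{proof}
On the vertices $0,\dots,K$, draw arcs $(\lambda-1,i)$ of capacity $\tau_{\lambda i}r_i$ and arcs $(j,j-1)$ of infinite capacity. The finite cuts between $0$ and $K$ have source side $\{0,\dots,j-1\}$ for some $j\in[K]$. The maximum flow therefore equals the stated minimum.

Decompose a maximum flow into paths, and give each path a sub-message whose rate is its flow value. For each path and each $j$, select an arc $(\lambda-1,i)$ on the path with $\lambda\le j\le i$, and set $a_j=\lambda$. The sub-messages that selected a given arc have total rate at most $\tau_{\lambda i}r_i$. They can be sent to all of $v_1,\dots,v_i$ in a share $\tau_{\lambda i}$ of phase $\lambda$. This meets the demands of each $\cN_\lambda$. Finally, merge sub-messages with the same $\underline a$. For \eqref{eq:te}, take $r_i=c_i-1$ and a schedule attaining $\Phi(0)$.
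\end{proof}

\begin{theorem}
\label{the:tradeoff}
On $\Wall$, for every finite $\mu\ge1$,
\begin{align*}
C_\mu&\le\Phi(\log\mu)+\sigma_K(3\log(KL)+5),\\
C_\mu&\ge\Phi(\log\mu)-\sigma_K(\log L+6).
\end{align*}
\end{theorem}

\begin{proof}
For the upper bound, use Theorem~\ref{the:outer} with $\theta=1/L$ and $k=\lceil K^2L^2\mu\rceil$. Then $\beta\le\log\mu+2\log K+3\log L+1$, and the last term of that theorem is at most $2\sigma_K$. Apply \eqref{eq:lip}.

For $\mu<16L$, the lower bound follows from \eqref{eq:chain}, \eqref{eq:lip} and \eqref{eq:te}. Otherwise let $\beta=\lfloor\log(\mu/(16L))\rfloor\ge0$, and let $\tau$ attain $\Phi(\beta)$. Take $0<\delta<R$ with $R+\delta<\Phi(\beta)-\sigma_K$. (If there is no such pair, the bound we want is trivial.) In $\tau_{\lambda i}n-O(1)$ slots of phase $\lambda$, use random symbols from an alphabet of size $2^{\min\{L,c_i+\beta\}}$.

For $v_j$, each slot with $\lambda\le j\le i$ contributes $\min\{c_j,c_i+\beta\}-1\ge1$ to the sum in Claim~\ref{claim:random}. Together these slots contribute at least $(\Phi(\beta)-\sigma_K)n-O(1)$. For large $n$, some fixed set of at most $2Rn$ of them therefore satisfies that claim. Receiver $v_j$ stores its lists for these slots.

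Since $c_i\le c_j$, each list has expected size at most $1+2^\beta\le2^{\beta+1}$. Under the random code, the sizes are independent and bounded. With probability tending to one, they sum to at most $2^{\beta+3}Rn$, which is twice the bound on the mean. The receiver declares an error otherwise. Each entry takes $L+1\le2L$ bits, including a flag for the end of a list. So the state has at most $16L2^\beta Rn+O(1)\le\mu Rn+O(1)$ bits.

Some codebook has vanishing error at all receivers. Thus $C_\mu\ge\Phi(\beta)-\sigma_K$. Now use \eqref{eq:lip} and $\beta\ge\log\mu-\log L-5$.
\end{proof}

\begin{example}
\label{ex:two}
Fix a rational $\gamma\in(0,1)$. On $\Wall$, let $K=2$, $(c_1,c_2)=(L,\gamma L)$ and $(\sigma_1,\sigma_2)=(\gamma,1)$, so that $C_\infty=\gamma L-O(1)$. Let $\mu=2^{\alpha L}$ with $0\le\alpha\le1-\gamma$. In a schedule that uses all the available time, the two sums in $\Phi(\alpha L)/L$ are
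$$
\gamma-\tau_{12}(1-\gamma-\alpha)\quad\text{and}\quad\gamma(\tau_{12}+1-\gamma).
$$
The first is nonincreasing in $\tau_{12}$, the second is increasing, and they meet at $\tau_{12}=\gamma^2/(1-\alpha)\le\gamma$. Hence, as $L\to\infty$ with $\gamma L$ integral,
$$
\frac{C_\mu}{C_\infty}\to1-\gamma+\frac{\gamma^2}{1-\alpha}.
$$
The choice $\gamma=1/2$ has the deadlines and, asymptotically, the capacity ratio of the erasure example in \cite{LE}. The limit is then $3/4$ for every $\mu=2^{o(L)}$, and it reaches $1$ only at $\alpha=1/2$.
\end{example}

\begin{remark}
For small $\gamma$, Example~\ref{ex:two} is close to the worst possible. On any broadcast channel with $2^L$ inputs, storing $2^L\log(L+1)$ bits per slot suffices for rate $C_\infty-2\sigma_K$. Indeed, let a receiver replace each output $y$ by the table $q(x)=\min\{L,\lceil-\log p(x|y)\rceil\}$, computed under the input law of that slot. Then $\sum_x2^{-q(x)}\le2$, so
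$$
H(\bx|\mathbf q)\le\E\,\mathbf q(\bx)+1\le H(\bx|\by)+2.
$$
By \cite{SF,Shulman}, $C_\infty$ is the maximum, over one input law per phase, of the least mutual information that a receiver accumulates by its deadline, divided by $n$. The replacement costs at most two bits per slot in this expression.
\end{remark}

\section{The cost of improving on the time expansion}
\label{sec:cost}

\begin{theorem}
\label{the:cost}
On $\Wall$, for every finite $\mu\ge1$,
$$
C_\mu\le\CTE+\sigma_K\big(\log\mu+3\log(KL)+6\big).
$$
On $\Wlin$, for $1\le\mu\le L$,
$$
C_\mu\le\CTE+(2K^2+6)\,\sigma_K\,\mu^{1/3}L^{2/3},
$$
whereas $C_{4L}\ge C_\infty-\sigma_K$.
\end{theorem}

\begin{proof}
On $\Wall$, Theorem~\ref{the:tradeoff} and \eqref{eq:lip} give
\begin{equation}
\label{eq:all}
C_\mu\le\Phi(0)+\sigma_K\big(\log\mu+3\log(KL)+5\big).
\end{equation}
On $\Wlin$, use Theorem~\ref{the:outer} with $\theta=(\mu/L)^{1/3}$ and $k=\lceil\theta L\rceil$. Here $\theta L\ge L^{2/3}>1$, so $k\ge2$. Also $\beta\le2\theta L+\frac13\log L\le3\theta L$, and the last term of that theorem is at most $2K^2\sigma_K\theta L$. Hence
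\begin{equation}
\label{eq:lin}
C_\mu\le\Phi(0)+(2K^2+5)\,\sigma_K\,\mu^{1/3}L^{2/3}.
\end{equation}
Both upper bounds now follow from \eqref{eq:te}.

For the last statement, take $0<\delta\le R/3$ with $R+\delta<\min_j\sigma_j(c_j-1)$. Use Claim~\ref{claim:random} with $\cX_t=\cX$, and let $v_j$ store its first $\lceil(R+\delta)n/(c_j-1)\rceil$ outputs in full. Each has $c_j(L+1)\le3L(c_j-1)$ bits, for a total of at most $4LRn+O(1)$. By \eqref{eq:cut}, $C_{4L}\ge\min_j\sigma_j(c_j-1)\ge C_\infty-\sigma_K$.
\end{proof}

With many receivers, most of the unrestricted rate can lie beyond these bounds.

\begin{theorem}
\label{the:gap}
For every $\varepsilon>0$ there are $K$ and $\alpha>0$ with the following property. Let $L$ be a sufficiently large multiple of $K!$, and let $\sigma_j=j$ and $c_j=L/j$. Then
$$
C_\mu\le(1/e+\varepsilon)\,C_\infty
$$
for $1\le\mu\le2^{\alpha L}$ on $\Wall$, and for $1\le\mu\le\alpha L$ on $\Wlin$.
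\end{theorem}

\begin{proof}
Let $\eta=\sum_{j\le K}1/j$, and let $\tau$ attain $\Phi(0)$. Weighting the sum for receiver $j$ by $1/j$ gives
$$
\eta\,\Phi(0)\le L\sum_{\lambda\le i}\tau_{\lambda i}\cdot\frac1i\sum_{j=\lambda}^i\frac1j.
$$
The coefficient of $\tau_{1i}$ in this sum is at most $1$. For $\lambda\ge2$, the coefficient of $\tau_{\lambda i}$ is at most
$$
\frac1i\ln\frac{i}{\lambda-1}\le\frac1{e(\lambda-1)},
$$
because $\ln x\le x/e$. Since $\sum_i\tau_{\lambda i}\le1$, we get $\Phi(0)\le(1/e+1/\eta)L$. On the other hand, $C_\infty\ge L-K$ by \eqref{eq:inf}. Choose $K$ with $1/\eta\le\varepsilon/3$. Then choose $\alpha\le1$ so that, for large $L$, the terms added to $\Phi(0)$ in \eqref{eq:all} and \eqref{eq:lin} are at most $\varepsilon L/3$.
\end{proof}

\begin{remark}
The doubling strategy of online bidding \cite{CKNY} shows that no broadcast channel gives a constant below $1/e$. Stopping a near-optimal code at time $\sigma_in$ shows that $r_i=C_\infty/\sigma_i$ is allowed in Claim~\ref{claim:flow}. Assign each time $s\in(\sigma_{\lambda-1},\sigma_\lambda]$ to the largest $i\ge\lambda$ with $\sigma_i\le es$, if there is one. Every $s\in[\sigma_j/e,\sigma_j]$ then counts for $v_j$ at rate at least $C_\infty/(es)$, and integrating gives $\CTE\ge C_\infty/e$. Thus, for each fixed finite $\mu$, the worst-case ratio $C_\mu/C_\infty$ over single-message broadcast problems equals the worst-case ratio $\CTE/C_\infty$.
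\end{remark}

\section{Conclusions}
\label{sec:conclude}
We have exhibited broadcast channels on which, for fixed $K$, the time expansion of \cite{LE} is optimal up to $o(L)$ bits per channel use among all codes with memory $2^{o(L)}$, and we have determined up to a logarithmic term what any larger memory buys. A general inner bound that improves on the time expansion by a constant factor on all of these channels must therefore let receivers hold far more than the message.

The results concern the two constructed families, and the erasure example of \cite{LE} shows that other channels can need little memory. The exact tradeoff for $\Wlin$ at $\mu=\Theta(L)$ remains open, as does the effect of feedback.

\end{document}
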